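# Proximal Hamiltonian Monte Carlo on the Orthant: A Linear Lower Bound Attained by Resonant Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positivity constraints are common in Bayesian signal recovery. Proximal Hamiltonian Monte Carlo (p-HMC) handles them by using the Moreau-Yosida (MY) envelope of the constraint in the leapfrog integrator. We determine how efficient this can be, counting the leapfrog steps needed to reach a fixed total variation accuracy from a warm start. On the standard Gaussian truncated to the positive orthant of $\mathbb R^d$, the cost is $\Omega(d)$ for every step size $\varepsilon$, every regularization parameter $\lambda$ and every state-independent law of the trajectory length. The bound is attained when $\lambda=\varepsilon^2/(4\sin^2(\pi/2k))$ for a fixed integer $k\ge2$ and $\varepsilon$ is a small multiple of $1/d$. At these resonant values the integrator bounces off the constraint elastically. The $O(d)$ bound extends to correlated targets on the orthant whose smooth part is strongly convex, well conditioned, and has gradient $O(\sqrt d)$ at some feasible point. At the same step size, every fixed non-resonant ratio $\lambda/\varepsilon^2$ costs $\Omega(d^2)$ on the truncated Gaussian. Finally, we construct a log-concave product target, with variances of order one, on which p-HMC with identity mass matrix costs $\Omega(d^{5/4})$ for every pair $(\varepsilon,\lambda)$.

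## I. Introduction

Many unknown signals are nonnegative, including intensities, spectra and mixing abundances. A Bayesian model encodes this through a prior supported on the positive orthant. The posterior potential is then infinite outside the orthant, and its gradient gives no warning of the boundary. This is a difficulty for Hamiltonian Monte Carlo (HMC) [2], which needs only about $d^{1/4}$ leapfrog steps to traverse a smooth product target [3].

Proximal methods supply the missing information through an MY-envelope [4], [5], [6]. Shukla, Vats and Chi [1] study p-HMC for potentials $f+g$, where $f$ has a Lipschitz gradient and $g$ is convex and may take the value $+\infty$. The integrator uses the envelope of $g$, and the Metropolis step uses $g$ itself. They give conditions for geometric ergodicity and treat the choice of $\lambda$ as a compromise between smoothness and approximation error. They do not quantify the dependence of p-HMC on dimension.

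We ask how far tuning can improve p-HMC when $g$ is a constraint. The answer involves an arithmetic condition on $\lambda$. On the truncated standard Gaussian, with $\varepsilon$ a small multiple of $1/d$, both $\lambda=\varepsilon^2/2$ and $\lambda=\varepsilon^2$ give cost $O(d)$. The intermediate value $\lambda=2\varepsilon^2/3$ gives cost $\Omega(d^2)$, whatever the law of the trajectory length.

**Contributions.** All costs refer to a warm start and fixed accuracy.

- We prove an $\Omega(d)$ lower bound on one target, the truncated standard Gaussian. It holds for all $\varepsilon$, $\lambda$, trajectory lengths and diagonal mass matrices chosen independently of the state.
- We prove a matching $O(d)$ mixing bound at each resonant ratio. It covers non-product targets under the conditions of Assumption 1.
- We show that resonance is necessary for linear cost on the truncated Gaussian, among tunings with identity mass matrix and $\varepsilon\to0$.
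- We give an $\Omega(d^{5/4})$ example for the identity mass matrix. Linear cost therefore fails in the general setting of [1], even when all variances are of order one.

Section II defines the cost and reviews earlier work. Section III describes the resonance. Section IV states the main results, and Section V applies them to the choice of $\lambda$. Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Constrained Bayesian models

We write the target as $\Pi\propto e^{-f-g}$, reserving $\pi$ for the constant. Let $\iota_A$ equal $0$ on $A$ and $+\infty$ elsewhere, and let $x_-=\max(-x,0)$ coordinatewise. The MY-envelope of $g$ is
$$g^\lambda(x)=\inf_y\Big\{g(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
For $g=\iota_{\mathbb R^d_+}$, where $\mathbb R^d_+=[0,\infty)^d$, it equals $\|x_-\|^2/(2\lambda)$.

### B. Proximal Hamiltonian Monte Carlo

Let $W=f+g^\lambda$. The mass matrix is the identity unless stated otherwise. One leapfrog step $\Psi(x,p)=(x',p')$ is
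$$v=p-\tfrac\varepsilon2\nabla W(x),\qquad x'=x+\varepsilon v,\qquad p'=v-\tfrac\varepsilon2\nabla W(x').\tag{1}$$
Write $z_n=(x_n,p_n)=\Psi^nz_0$, and let $\omega$ be the density of $\Pi\otimes N(0,I)$.

From $x_0$, p-HMC draws $p_0\sim N(0,I)$ and an independent length $L\ge1$. It moves to $x_L$ with probability $\min\{1,\omega(z_L)/\omega(z_0)\}$. The map $\Psi$ preserves volume, and the resulting kernel $P$ is reversible for $\Pi$.

**Definition II.1.** Let $t_{\rm mix}$ be the least $n$ such that $\|\mu P^n-\Pi\|_{\rm TV}\le1/8$ for every probability measure $\mu\le2\Pi$. The *cost* is
$$\mathcal C(\varepsilon,\lambda)=\inf\ \mathbb E[L]\,t_{\rm mix},$$
where the infimum is over all laws of $L$.

### C. Dimension dependence of related methods

Several scaling results concern non-smooth product targets. On Laplace products, MY-regularized MALA needs proposal variance of order $d^{-2/3}$ [7]. Unsmoothed HMC with kinks needs step size of order $d^{-1/2}$ [8]. For discontinuous densities, random walk Metropolis needs proposal variance of order $d^{-2}$ [9]. These are scaling analyses, and none treats p-HMC with constraints.

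The closest non-asymptotic results concern smooth targets. The HMC lower bounds of Lee, Shen and Tian [10] and Bou-Rabee [11] choose the target after the step size is given. Ours fix the target first. The warm-start upper bound in [11] requires a Lipschitz Hessian, which the envelope of the orthant lacks. The resonances discussed in [11] are harmful coincidences in the integration time and are unrelated to ours.

Our bounds concern p-HMC. Samplers that compute wall collisions explicitly [2], [12] fall outside them. So does the method of Liu and Chewi [13], which achieves $\tilde O(\sqrt d)$ dimension dependence given exact samples from Gaussians tilted by $e^{-g}$.

## III. Resonant Proximal Hamiltonian Monte Carlo

Put $\kappa=\varepsilon/\sqrt\lambda$. Define the *resonant ratios* and the *detuning* by
$$\mathcal R=\Big\{2\sin\frac{\pi}{2k}:k=2,3,\dots\Big\},\qquad h(\kappa)=\min\{1,\operatorname{dist}(\kappa,\mathcal R)\}.$$

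Take $d=1$, $f=0$ and $g=\iota_{[0,\infty)}$. While $x_n<0$, the positions satisfy $x_{n+1}+x_{n-1}=(2-\kappa^2)x_n$. At the $k$th resonance the coefficient is $2\cos\theta$, with $\theta=\pi/k$. An excursion outside the constraint then lasts $k$ steps, and these steps compose to minus the identity.

This algebraic fact is known from the study of periodic piecewise linear maps. See Beardon, Bullett and Rippon [14] and Lagarias and Rains [15, Example 3.2]. We use it in the form of a conserved quantity that is also defined during the bounce. Let $\|\cdot\|_k$ be the norm on $\mathbb C$ whose unit ball is the regular $2k$-gon with vertices $e^{\mathrm ij\theta}$, and set
$$S(x,p)=\big\|p+\mathrm i\,x_-\sin\theta/\varepsilon\big\|_k .$$

**Lemma 1.** In this one-dimensional setting with $\kappa=2\sin(\pi/2k)$, every step (1) satisfies $S(x',p')=S(x,p)\ge|v|$.

*Proof.* See Appendix B.

Since $S(x,p)=|p|$ for $x\ge0$, the particle leaves the wall with exactly its incoming speed. This suggests the following tuning.

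> **Algorithm 1: Resonant p-HMC, given $\varepsilon>0$ and an integer $k\ge2$**
> 1. Set $\lambda=\varepsilon^2/(4\sin^2(\pi/2k))$ and $N=\lceil1/\varepsilon\rceil$.
> 2. At each iteration, draw $L$ uniformly from $\{1,\dots,N\}$ and perform the p-HMC transition.

## IV. Cost of p-HMC

### A. Lower bounds

Let $\delta=\varepsilon+\min\{\sqrt\lambda,1\}$.

**Theorem 1.** Let $f(x)=\|x\|^2/2$ and $g=\iota_{\mathbb R^d_+}$. There is an absolute constant $c>0$ such that the following hold.

(a) $\mathcal C(\varepsilon,\lambda)\ge cd$ for all $\varepsilon,\lambda>0$. The bound $\mathbb E[L]\,t_{\rm mix}\ge cd$ also holds if $\varepsilon$, $\lambda$, $L$ and a diagonal mass matrix are redrawn at each iteration from any fixed joint law, independently of the past.

(b) For all $0<\varepsilon\le1$ and $\lambda>0$,
$$\mathcal C(\varepsilon,\lambda)\ \ge\ \frac c\varepsilon\,\min\Big\{d,\ e^{cd\delta}\big(1+d\,h(\kappa)^2\big)\Big\}.\tag{2}$$

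*Proof.* See Appendix A.

**Remark 1.** The exponential factor in (2) comes from coordinates that are in mid-bounce when the trajectory ends. The term $d\,h(\kappa)^2$ comes from inelastic bounces. Since $L$ is unrestricted, the proof must exclude cancellation between the errors of successive bounces.

### B. Convergence at resonance

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $1$-strongly convex, $\nabla f$ is $C_f$-Lipschitz, and $\|\nabla f(x^\star)\|\le C_f\sqrt d$ for some $x^\star\in\mathbb R^d_+$.

**Theorem 2.** Let $g=\iota_{\mathbb R^d_+}$, let Assumption 1 hold, and let $P$ be the kernel of Algorithm 1. There is a constant $C$, depending only on $k$ and $C_f$, such that for every probability measure $\mu\le\beta\Pi$ and every $n\ge0$,
$$\|\mu P^n-\Pi\|_{\rm TV}\le C\beta\big(e^{-n/C}+(d\varepsilon)^{1/4}\big).$$
In particular, the cost is $O(1/\varepsilon)$ whenever $d\varepsilon$ is below a constant depending on $k$ and $C_f$.

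*Proof.* See Appendix B.

**Remark 2.** No product structure or third derivative is required. An $\ell_1$ prior with bounded weight is linear on the orthant and can be included in $f$. For the truncated standard Gaussian, Theorems 1 and 2 give
$$\inf_{\varepsilon,\lambda}\mathcal C(\varepsilon,\lambda)=\Theta(d).$$

### C. Example: Walls of unequal stiffness

A single $\lambda$ need not be resonant for all walls at once. Let $d$ be a multiple of $3$, and let $f$ and $g$ be sums over three blocks of $d/3$ coordinates.

| Block | Term of $f$ | Term of $g$ |
|---|---|---|
| I | $x^2/2$ | $\iota_{[0,\infty)}(x)$ |
| II | $x^2/2$ | $x_-^2/(2\mu_i)$, with $\mu_i=(1+i/d)/d^2$ for $1\le i\le d/3$ |
| III | $0$ | $\iota_{[0,1]}(x)$ |

Here $\nabla f$ is $1$-Lipschitz, and $g$ is proper, convex and lower semicontinuous. The target is a log-concave product whose variances lie between two positive absolute constants.

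**Theorem 3.** For this target and the identity mass matrix, $\mathcal C(\varepsilon,\lambda)\ge c\,d^{5/4}$ for all $\varepsilon,\lambda>0$, where $c>0$ is an absolute constant.

*Proof.* See Appendix C.

## V. Choice of $\lambda$

**Corollary 1.** Consider the truncated standard Gaussian with identity mass matrix.

(a) Fix $\kappa$ and let $\varepsilon=a/d$, with $a>0$ fixed. If $\kappa\in\mathcal R$ and $a$ is small enough in terms of $\kappa$, the cost is $\Theta(d)$. If $\kappa\notin\mathcal R$, the cost is $\Omega(d^2)$.

(b) Suppose $\varepsilon_d\to0$ and $\mathcal C(\varepsilon_d,\lambda_d)=O(d)$. Then $\varepsilon_d=\Theta(1/d)$, and $\varepsilon_d/\sqrt{\lambda_d}$ lies within $O(d^{-1/2})$ of a fixed finite subset of $\mathcal R$.

*Proof.* Part (a) follows from Theorems 1 and 2. In (b), inequality (2) gives $e^{cd\delta}(1+dh^2)=O(d\varepsilon_d)$ for large $d$. Since $\varepsilon_d\le\delta$, this forces $d\delta=O(1)$, $d\varepsilon_d=\Omega(1)$ and $dh^2=O(1)$. The first two facts keep $\varepsilon_d/\sqrt{\lambda_d}$ away from $0$, the only accumulation point of $\mathcal R$. ∎

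The effect is visible in a single bounce. The table lists exact positions for $f=0$, in units of the incoming step length.

| $\lambda$ | Successive positions | Outgoing / incoming speed |
|---|---|---|
| $\varepsilon^2/2$ | $\frac14,-\frac34,-\frac14,\frac34$ | $1$ |
| $2\varepsilon^2/3$ | $\frac14,-\frac34,-\frac58,\frac7{16}$ | $17/16$ |
| $\varepsilon^2$ | $\frac14,-\frac34,-1,-\frac14,\frac34$ | $1$ |

The diagnostic in [1, Section V] cannot detect this difference. It measures the energy change in one step from the mode. When $g$ is an indicator, the new position does not depend on $\lambda$. If that position is feasible, neither does the new momentum, and otherwise the energy is infinite.

For positivity constraints we therefore suggest fixing $\lambda=\varepsilon^2/2$ and tuning $\varepsilon$. This is also the relation between the two parameters in Pereyra's proximal MALA [4].

## VI. Conclusion

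On the truncated standard Gaussian, the optimal warm-start cost of p-HMC is linear in the dimension. With identity mass matrix and vanishing step size, it is reached only near a discrete set of ratios $\lambda/\varepsilon^2$. Walls of unequal stiffness can force a superlinear cost.

We do not claim that the exponent $5/4$ is the worst possible, or that the dependence on accuracy in Theorem 2 is optimal. Dense mass matrices and state-dependent tuning are not covered.

## Appendix

The notation $\lesssim$ and $\asymp$ hides absolute constants in parts A and C, and constants depending on $k$ and $C_f$ in part B. The subscript $i$ denotes a coordinate. On positions and momenta, other subscripts denote time.

### A. Proof of Theorem 1

**Reduction to one coordinate.** Suppose $f$ and $g$ are sums over coordinates and the marginal densities are at most $1$. Let $\phi_i(x)=\cos(\pi\mathsf F_i(x_i))$, where $\mathsf F_i$ is the $i$th marginal distribution function. Then $\phi_i$ is $\pi$-Lipschitz, $\Pi(\phi_i)=0$ and $\Pi(\phi_i^2)=1/2$. For fixed $L$, the Dirichlet form is
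$$\mathcal E_L(\phi)=\tfrac12\int\min\{\omega,\omega\circ\Psi^L\}\,(\phi(x_L)-\phi(x_0))^2\,dz_0.$$
For any set $\mathcal I$ of coordinates that does not depend on $L$,
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathcal E_L(\phi_i)\le\gamma L\ \text{ for all }L\quad\Longrightarrow\quad\mathcal C\ge\frac1{4\gamma}.\tag{3}$$
Indeed, given the law of $L$, some $i$ has $\langle\phi_i,(I-P)\phi_i\rangle\le\gamma\mathbb E[L]$. Start from $\mu=(1+\phi_i)\Pi$. Since $1-s^n\le n(1-s)$ on $[-1,1]$, the spectral theorem gives $\mu P^n(\phi_i)\ge\frac12-n\gamma\mathbb E[L]$. At $n=t_{\rm mix}$ the left side is at most $1/4$.

For one coordinate with phase-space density $w$, define
$$q=1-\int\sqrt{w\cdot w\circ\Psi^L}=\tfrac12\big\|\sqrt w\circ\Psi^L-\sqrt w\big\|_2^2,\qquad J=\int\sqrt{w\cdot w\circ\Psi^L}\,(x_L-x_0)^2.$$
Bounding the minimum by the geometric mean gives
$$\mathcal E_L(\phi_i)\lesssim J_i\prod_{j\ne i}(1-q_j)\lesssim J_i\,e^{-\sum_jq_j}.\tag{4}$$

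**Lemma 2.** Let $f=x^2/2$ and $g=\iota_{[0,\infty)}$, so that $w=\pi^{-1}e^{-(x^2+p^2)/2}\mathbf 1\{x\ge0\}$. For all $\varepsilon,\lambda,L$ there is $\tau\in[0,\pi/2]$ with the following properties.

(i) $J\lesssim q+\tau^2$. If $\tau>0$, then $q\gtrsim\min\{\varepsilon,1\}$.

(ii) Suppose $\varepsilon\le1$. Then $J\lesssim L\varepsilon(q+\tau)$. If $\tau>0$, then $q\gtrsim\delta+\tau h(\kappa)^2$.

*Proof.* **Step 1: The action on rays.** Put $\sigma=\sqrt{\kappa^2+\varepsilon^2}$. The positions satisfy
$$x_{n+1}+x_{n-1}=\begin{cases}(2-\varepsilon^2)x_n,&x_n\ge0,\\(2-\sigma^2)x_n,&x_n\le0.\end{cases}\tag{5}$$
The map $\Psi$ is a positively homogeneous, piecewise linear homeomorphism with Jacobian $1$. As in [14], [15], it induces a circle homeomorphism.

Write $(x,p)=r(\sin t,\cos t)$. Let $F$ be the increasing lift of this circle map with $F(0)\in(0,\pi)$. Then $F(\pi)\in(\pi,2\pi)$. Call the intervals $I_n=[2n\pi,(2n+1)\pi]$ *feasible*.

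The cross product of consecutive states is
$$x'p-xp'=(x'-x)^2/\varepsilon+\tfrac\varepsilon2\big(x'W'(x)+xW'(x')\big).$$
Away from the origin it is positive whenever $xx'\ge0$. So no ray is fixed, and $F(t)>t$ for all $t$.

If $x,x'\ge0$, the cross product is $(x'-x)^2/\varepsilon+\varepsilon xx'$, while
$$xx'+pp'=\frac{(x'-x)^2}{\varepsilon}\Big(\frac1\varepsilon-\frac\varepsilon2\Big)+\varepsilon xx'\Big(\frac1\varepsilon-\frac\varepsilon4\Big).$$
Thus $\cot(F(t)-t)$ lies between $1/\varepsilon-\varepsilon/2$ and $1/\varepsilon$. If $t$ and $F(t)$ lie in the same $I_n$, it follows that
$$F(t)-t\ge\tfrac12\min\{\varepsilon,1\},\qquad\text{and}\qquad F(t)-t\le2\varepsilon\ \text{ when }\varepsilon\le1.\tag{6}$$

Let $K\ge1$ be the largest integer with $F^K(\pi)\le2\pi$. If $\sigma=2\sin(\theta/2)<2$, then (5) gives $K=\lfloor\pi/\theta\rfloor$. In all cases $K\gtrsim1+1/\sigma$, so $K\varepsilon\gtrsim\delta$.

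**Step 2: Definition of $\tau$.** Let $\Phi=F^L$. By area preservation, $\Psi^L$ multiplies radii by $s(t)=\Phi'(t)^{-1/2}$. Let $\chi$ be the indicator of the feasible angles and put $\chi_L=(\chi\circ\Phi)\Phi'$. Both integrate to $\pi$ over a period. Integrating out the radius gives, with $0/0=0$,
$$q=\frac1{2\pi}\int_0^{2\pi}\frac{(\chi-\chi_L)^2}{\chi+\chi_L}\,dt,\qquad J=\frac8\pi\int_0^{2\pi}\mathbf 1\{\chi\chi_L>0\}\frac{(s\sin\Phi-\sin t)^2}{(1+s^2)^2}\,dt.\tag{7}$$
Define
$$\Lambda(t)=\int_0^t\chi,\qquad D=\Lambda\circ\Phi-\Lambda,\qquad\tau=\min_t\operatorname{dist}(D(t),\pi\mathbb Z).$$
The function $D$ is $2\pi$-periodic and $D'=\chi_L-\chi$. By Cauchy-Schwarz and (7), its oscillation is at most $2\pi\sqrt q$.

For feasible $t$ we have $\sin t=|\sin\Lambda(t)|$. Hence, on $\{\chi\chi_L>0\}$,
$$|\sin\Phi-\sin t|\le\tau+2\pi\sqrt q,\qquad\frac{(s-1)^2}{(1+s^2)^2}\le\frac{(s^2-1)^2}{s^2(1+s^2)}=\frac{(\chi-\chi_L)^2}{\chi+\chi_L}.$$
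Substituting in (7) gives $J\lesssim q+\tau^2$.

**Step 3: Unfinished bounces.** Suppose $\tau>0$. On $[\pi,2\pi]+2\pi\mathbb Z$, the function $\Lambda$ takes values in $\pi\mathbb Z$. The interval $\Phi^{-1}([\pi,2\pi])$ must therefore avoid this set, and so it lies in one $I_n$.

Since $F$ commutes with $\Phi$, this interval contains $t_0,F(t_0),\dots,F^K(t_0)$, where $t_0=\Phi^{-1}(\pi)$. In its interior $\chi=1$ and $\chi_L=0$. By (6) and (7),
$$q\gtrsim K\min\{\varepsilon,1\}.$$
This completes (i). From now on let $\varepsilon\le1$. We have shown that $\tau>0$ implies $q\gtrsim\delta$.

**Step 4: Short trajectories.** One step increases $\Lambda$ by at most $2\varepsilon$. On $[0,F^{-1}(\pi)]$ this is (6). On $[F^{-1}(\pi),\pi]$ and $[\pi,2\pi]$, the increase is at most $\pi-F^{-1}(\pi)$ and $F(0)$, respectively, and (6) applies again. Hence
$$0\le D\le2L\varepsilon.\tag{8}$$
If $L\varepsilon\ge1/4$, Step 2 already gives $J\lesssim L\varepsilon(q+\tau)$. So let $L\varepsilon<1/4$.

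We first show $J\lesssim(L\varepsilon)^2$. Take $t\in I_0$ with $\Phi(t)$ feasible. By (8), $\Phi(t)\in I_0\cup I_1$. If $\Phi(t)\in I_1$, both $\sin t$ and $\sin\Phi(t)$ are at most $2L\varepsilon$. If $\Phi(t)\in I_0$, the whole orbit is feasible and each step satisfies $\|\Psi z-z\|\le2\varepsilon\|z\|$, so $|x_L-x_0|\lesssim L\varepsilon\|z_0\|$. In both cases the integrand for $J$ in (7) is $\lesssim(L\varepsilon)^2$.

It remains to show $q+\tau\gtrsim L\varepsilon$.

- Suppose $L\le2K+4$, and put $j=\min\{L,K\}\ge L/6$. The interval $[F^{-L}(\pi),F^{j-L}(\pi)]$ lies in $I_0$, has length at least $j\varepsilon/2$, and is mapped by $\Phi$ into $[\pi,2\pi]$. So $q\gtrsim L\varepsilon$.
- Suppose $L>2K+4$. By (8), an orbit of $L$ steps meets at most one infeasible interval, and it does so in at most $K+1$ points. Thus (6) applies to at least $L/2$ of its steps. So $L\varepsilon/4\le D\le1/2$, and $\tau\ge L\varepsilon/4$.

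**Step 5: The error of one bounce.** Assume $\lambda\le1$. Put
$$Q=p^2+(1-\varepsilon^2/4)x^2,\qquad u=\pi^{-1/2}e^{-Q/4}\mathbf 1\{x\ge0\}.$$
Then $\|u-\sqrt w\|_2\lesssim\varepsilon^2$. At any feasible endpoint of a step from $x$ to $x'$,
$$\varepsilon^2Q=x^2+x'^2-(2-\varepsilon^2)xx'.\tag{9}$$
In particular, $u$ is constant along feasible stretches of an orbit.

Let $\Sigma=\{z_0:x_0\ge0>x_1\}$. For $z_0\in\Sigma$, let $u_{\rm out}(z_0)$ be the value of $u$ at the first return to $x\ge0$. We claim that
$$\int_\Sigma(u_{\rm out}-u)^2\gtrsim\varepsilon\,h(\sigma)^2.\tag{10}$$
Note that $dx_0\,dp_0=\varepsilon^{-1}dx_0\,dx_1$.

First let $\sigma>\sqrt3$. Consider the part of $\Sigma$ where $\varepsilon\le|x_1|\le2\varepsilon$ and $x_0\le|x_1|/4$. It has area $\asymp\varepsilon$, and there (5) gives $x_2\ge3|x_1|/4$. By (9), $\varepsilon^2Q$ rises from at most $25x_1^2/16$ to at least $37x_1^2/16$. So $u-u_{\rm out}\gtrsim1$ on this set, which proves (10).

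Now let $\sigma=2\sin(\theta/2)$ with $\theta\le2\pi/3$. Up to the first return,
$$x_n=R\sin((y-n)\theta),\qquad R>0,\quad0\le y<1.$$
These variables parametrize $\Sigma$, with $dx_0\,dx_1=R\theta\sin\theta\,dR\,dy$. Let $G$ be the even, $1$-periodic function given on $[0,1]$ by
$$G(y)=\sin^2\theta+\kappa^2\sin(y\theta)\sin((1-y)\theta).$$
By (9), the incoming value of $\varepsilon^2Q$ is $R^2G(y)$. The return occurs at $n=\lceil y+\pi/\theta\rceil$, and the outgoing value is $R^2G_*(y)$, where $G_*(y)=G(y+\pi/\theta)$. Integrating in $R$ and using $G\le2\theta^2$,
$$\int_\Sigma(u_{\rm out}-u)^2=\frac{\varepsilon\theta\sin\theta}\pi\int_0^1\frac{(G-G_*)^2}{GG_*(G+G_*)}\,dy\gtrsim\frac\varepsilon{\theta^4}\int_0^1(G-G_*)^2\,dy.$$
Since $\lambda\le1$, we have $\kappa^2\ge\sigma^2/2$. The first Fourier coefficient of $G$ therefore has modulus
$$\frac{\kappa^2\theta\sin\theta}{2(\pi^2-\theta^2)}\gtrsim\theta^4.$$
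By Bessel's inequality, the left side of (10) is $\gtrsim\varepsilon\theta^4\eta^2$, where $\eta=\operatorname{dist}(\pi/\theta,\mathbb Z)$. If $k\ge2$ is an integer nearest to $\pi/\theta$, then
$$h(\sigma)\le|\theta-\pi/k|=\theta\eta/k\le\theta^2\eta.$$
This proves (10).

**Step 6: Bounce errors cannot cancel.** We must show $q\gtrsim\tau h(\kappa)^2$. By Step 3, we may assume $\lambda\le1$ and $\tau\ge16\varepsilon$. Put $m=\lfloor\tau/(4\varepsilon)\rfloor$ and $j=K+m+1$.

Let $\Omega$ be the sector with angles in $(F^{-m}(\pi),\pi]$. It is the disjoint union of $\Sigma,\Psi^{-1}\Sigma,\dots,\Psi^{1-m}\Sigma$. By the one-step bound in Step 4, each of its angles $t$ satisfies
$$t\in(\pi-\tau,\pi],\qquad F^j(t)\in(2\pi,2\pi+\tau).$$
By continuity, $n\pi+\tau\le D\le(n+1)\pi-\tau$ everywhere, for a single integer $n$. Thus $\Lambda(\Phi(t))$ and $\Lambda(\Phi(F^j(t)))$ both lie in $((n+1)\pi,(n+2)\pi)$.

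It follows that an orbit starting in $\Omega$ stays in $I_{n+1}$ from time $L$ to time $L+j$. So $u\circ\Psi^{L+j}=u\circ\Psi^L$ on $\Omega$, and there
$$u\circ\Psi^j-u=(u-u\circ\Psi^L)\circ\Psi^j+(u\circ\Psi^L-u).$$
By (10) and area preservation,
$$m\varepsilon\,h(\sigma)^2\lesssim\int_\Omega(u\circ\Psi^j-u)^2\le4\|u\circ\Psi^L-u\|_2^2\lesssim q+\varepsilon^4.$$
Finally, $m\varepsilon\asymp\tau$, $|h(\sigma)-h(\kappa)|\le\varepsilon$ and $\varepsilon\lesssim q$. This proves (ii). ∎

*Proof of Theorem 1.* Lemma 2 gives $J\lesssim Lq$ for all parameters, by (i) if $\varepsilon>1$ and by (ii) otherwise. A diagonal mass matrix $M$ only replaces the step size of coordinate $i$ by $\varepsilon/\sqrt{M_{ii}}$. So (4) gives
$$\frac1d\sum_i\mathcal E_L(\phi_i)\lesssim\frac Ld\Big(\sum_iq_i\Big)e^{-\sum_iq_i}\le\frac Ld.$$
This inequality can be averaged over random tunings, and the argument for (3) then proves (a).

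For (b), Lemma 2(ii) and (4) give
$$\frac{\mathcal E_L(\phi_i)}L\lesssim\varepsilon(q+\tau)e^{-dq}\lesssim\varepsilon\Big(\frac1d+\frac{e^{-cd\delta}}{1+dh(\kappa)^2}\Big).$$
Now apply (3). ∎

### B. Proofs of Lemma 1 and Theorem 2

In this part $\theta=\pi/k$, so that $1-\kappa^2/2=\cos\theta$.

*Proof of Lemma 1.* Put $A=\|x'-xe^{\mathrm i\theta}\|_k$. If $x\le0$, then $\varepsilon p=x'-x\cos\theta$, so $\varepsilon S(x,p)=A$. If $x'\le0$, then $\varepsilon p'=x'\cos\theta-x$, so $\varepsilon S(x',p')=\|x'e^{-\mathrm i\theta}-x\|_k=A$, by the rotational symmetry of the polygon. At an endpoint with nonnegative position, $\varepsilon S=|x'-x|$.

The points $1$ and $e^{\mathrm i\theta}$ are adjacent vertices. Hence $A\ge|x'-x|$, with equality when $xx'\le0$. This covers all sign patterns. ∎

*Proof of Theorem 2.* Put $\rho=d\varepsilon$. We may assume that $\rho$ is below any fixed constant, since otherwise the claim is trivial. Let
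$$\ell=2\varepsilon/\sin\theta,\qquad B(x)=\|x_-\|^2/\ell^2.$$
Then $\ell^2\asymp\lambda\asymp\varepsilon^2$. The function $S$ is $1$-Lipschitz in $p$, and $S^2$ lies between $p^2+4x_-^2/\ell^2$ and twice that quantity.

**Step 1: Mass near the walls.** For $0<r\le1$, let $V_r=f+\|x_-\|^2/(2r^2)$ and $\Pi_r=e^{-V_r}/Z_r$. Write $E_r$ for expectation under $\Pi_r$, and put $Z_0=\int_{\mathbb R^d_+}e^{-f}$. We use the integration by parts formula $E_r\partial_i\Xi=E_r[\Xi\,\partial_iV_r]$. It first gives
$$d=E_r\langle\nabla V_r,x-x^\star\rangle\ge E_r\|x-x^\star\|^2-C_f\sqrt d\,E_r\|x-x^\star\|.$$
So $E_r\|x-x^\star\|^2\lesssim d$. Consequently, $\Theta_i=1+|\partial_if|$ satisfies $\sum_iE_r\Theta_i^2\lesssim d$.

Taking $\Xi=\Theta_i$ gives $E_r[\Theta_i(x_i)_-]\lesssim r^2E_r\Theta_i^2$. For $y\ge0$, next take $\Xi$ to be $\Theta_i$ times the ramp in $x_i$ that rises from $0$ at $-r$ to $1$ at $y$. This gives $E_r[\Theta_i\mathbf 1\{-r<x_i<y\}]\lesssim(y+r)E_r\Theta_i^2$. Together,
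$$E_r\big[\Theta_i\big(\mathbf 1\{x_i<y\}+(x_i)_-/r\big)\big]\lesssim(y+r)E_r\Theta_i^2.\tag{11}$$
Since $\Delta V_r\le C_fd+r^{-2}\#\{i:x_i<0\}$ almost everywhere, we obtain in turn
$$E_r\|\nabla V_r\|^2=E_r\Delta V_r\lesssim d/r,\qquad E_r\|x_-\|^2\lesssim dr^3,\qquad Z_0\le Z_r\le Z_0e^{Cdr}.\tag{12}$$
The last bound follows from $(\log Z_r)'=E_r\|x_-\|^2/r^3$.

**Step 2: A nearly conserved energy.** Let $\mathbf S(z)$ be the vector with entries $S(x_i,p_i)$. Put
$$\tilde H=f+\tfrac12\|\mathbf S\|^2,\qquad\tilde\omega=\frac{e^{-\tilde H}}{(2\pi)^{d/2}Z_0}.$$
Then $\tilde\omega=\omega$ on $\{B=0\}$, and $\tilde H\ge f+\|p\|^2/2+2B$. By (12), $\tilde\omega\lesssim\Pi_{\ell/2}\otimes N(0,I)$ and
$$\int_{\{B>0\}}e^B\tilde\omega\le Z_{\ell/\sqrt2}/Z_0-1\lesssim\rho.\tag{13}$$

Write $a=\nabla f(x)$. A leapfrog step has three stages: the kick $b=p-\varepsilon a/2$, the map $(x,b)\mapsto(x',b')$ of Lemma 1 in each coordinate, and the kick $p'=b'-\varepsilon\nabla f(x')/2$. Let $s_i=S(x_i,b_i)=S(x_i',b_i')\ge|v_i|$. Since $\nabla f$ is Lipschitz and $\|x'-x\|\le\varepsilon\|s\|$,
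$$\tilde H\circ\Psi-\tilde H=\sum_ie_i+O\big(\varepsilon^2(\|s\|^2+\|a\|^2)\big),$$
where
$$e_i=\varepsilon a_iv_i+\tfrac12S(x_i',b_i'-\varepsilon a_i/2)^2-\tfrac12S(x_i,b_i+\varepsilon a_i/2)^2.$$

If $x_i,x_i'\ge0$, then $b_i=b_i'=v_i$ and $e_i=0$. Otherwise $x_i<\varepsilon|p_i|+\varepsilon^2|a_i|/2$ and $|e_i|\le2\varepsilon|a_i|s_i+\varepsilon^2a_i^2$. Also $s_i\lesssim|p_i|+(x_i)_-/\ell+\varepsilon|a_i|$. Treating $|p_i|\le\varepsilon|a_i|$ and its complement separately, we get
$$|e_i|\lesssim\varepsilon^2a_i^2+\varepsilon|a_i|\big((x_i)_-/\ell+|p_i|\mathbf 1\{x_i<2\varepsilon|p_i|\}\big).$$
Integrate against $\Pi_{\ell/2}\otimes N(0,I)$, applying (11) conditionally on $p$. Together with (12), this gives
$$\int|\tilde H\circ\Psi-\tilde H|\,\tilde\omega\lesssim d\varepsilon^2.\tag{14}$$

**Step 3: Typical trajectories.** Let $Y=\|\nabla f\|+\|\mathbf S\|$. The same three stages show that $Y\circ\Psi\le(1+C\varepsilon)Y$. Step 1 gives $\int Y^2\tilde\omega\lesssim d$. Define
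$$\nu=\mathbf 1\{Y^2\le d/\sqrt\rho\}\min_{0\le n\le N}\tilde\omega\circ\Psi^n.$$
For the rest of this part, $\mathbb E$ denotes integration over $z_0$ against $\nu$. By Markov's inequality, volume preservation and (14),
$$\int(\tilde\omega-\nu)\lesssim\sqrt\rho+N\int(\tilde\omega-\tilde\omega\circ\Psi)_+\lesssim\sqrt\rho.$$
Under $\nu$, each $z_n$ with $n\le N$ has density at most $\tilde\omega$. By (13), this density is within $O(\sqrt\rho)$ of $\omega$ in $L^1$.

For real $t\in[0,N)$ and $n=\lfloor t\rfloor$, put
$$v_t=(x_{n+1}-x_n)/\varepsilon,\qquad x_t=x_n+(t-n)\varepsilon v_t,\qquad\zeta_t=(x_t,v_t),\qquad B_t=B(x_t).$$
The map $z_0\mapsto\zeta_t$ is a volume-preserving bijection. Where $\nu>0$,
$$\|v_t\|^2+\|\nabla f(x_t)\|^2\lesssim d/\sqrt\rho.\tag{15}$$
Since $\|v_t\|\le\|\mathbf S(z_n)\|+\varepsilon\|\nabla f(x_n)\|/2$, we also have there
$$f(x_t)+\tfrac12\|v_t\|^2\le\tilde H(z_n)+C\varepsilon Y(z_n)^2\le\tilde H(z_n)+C.$$

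Let $V=V_\ell$ and $\bar\omega=\Pi_\ell\otimes N(0,I)$, and write $\|\cdot\|_*$ for the norm of $L^2(\bar\omega)$. The last inequality shows that the density $\varrho_t$ of $\zeta_t$ relative to $\bar\omega$ satisfies $\varrho_t\lesssim e^{B/2}$. Convexity of $B$ and (13) give
$$\mathbb E\big[e^{B_t}\mathbf 1\{B_t>0\}\big]\lesssim\rho.\tag{16}$$
For any $G\in L^2(\bar\omega)$ and any function $X$ of the trajectory, Cauchy-Schwarz gives $\mathbb E|G(\zeta_t)X|\lesssim\|G\|_*(\mathbb E[X^2e^{B_t/2}])^{1/2}$. By (16),
$$\mathbb E|G(\zeta_t)X|\lesssim\|G\|_*\sqrt{\mathbb EX^2+\rho}\ \ \text{ if }|X|\le2,\qquad\mathbb E\big|G(\zeta_t)\sqrt{B_t}\big|\lesssim\|G\|_*\sqrt\rho.\tag{17}$$

We next compare $\varrho_t$ with $1$. In $L^1$, the half kick changes $\omega$ by $O(\varepsilon\sqrt d)$, and $\omega$ differs from $\bar\omega$ by $O(\rho)$. Free flight for time at most $\varepsilon$ changes $\bar\omega$ by at most $\varepsilon(E_\ell\|\nabla V\|^2)^{1/2}\lesssim\sqrt\rho$. Hence
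$$\|\varrho_t-1\|_{L^1(\bar\omega)}\lesssim\sqrt\rho.\tag{18}$$
On $\{B=0\}$, $\varrho_t$ is bounded. On $\{B>0\}$, the $\bar\omega$-integral of $\varrho_t^2+1$ is $O(\rho)$, by (12) and (16). So $\|\varrho_t-1\|_*^2\lesssim\sqrt\rho$, and
$$|\mathbb EG(\zeta_t)-\bar\omega(G)|\lesssim\rho^{1/4}\|G\|_*.\tag{19}$$

**Step 4: Slowly varying observables.** Let $|\phi|\le1$ and $\Pi(\phi)=0$. Extend $\phi$ and $P\phi$ by zero outside the orthant. Put
$$\eta^2=\|\phi\|_{L^2(\Pi)}^2-\|P\phi\|_{L^2(\Pi)}^2+\sqrt\rho,\qquad T_t=\mathbb E\big(\phi(x_t)-P\phi(x_0)\big)^2.$$
For the stationary chain $(X_0,X_1)$, the difference of norms equals the mean of $(\phi(X_1)-P\phi(X_0))^2$. When $x_0$ and $x_n$ are feasible, $\nu\le\min\{\omega,\omega\circ\Psi^n\}$. The complementary event has $\nu$-mass $O(\rho)$. Since $L$ is uniform,
$$\sum_{n=1}^NT_n\lesssim N\eta^2.\tag{20}$$

To pass to non-integer times, let $\mathcal Q(r)=\int(\phi(x+rv)-\phi(x))^2d\bar\omega$ for $0\le r\le\varepsilon$, and let $\gamma=\sqrt{\Pi_\ell}$. Work in $L^2(dx\otimes N(0,I))$. By (12), $\gamma(x+rv)-\gamma(x)$ has norm $O(\sqrt\rho)$. Therefore $\sqrt{\mathcal Q(r)}$ differs by $O(\sqrt\rho)$ from the norm of $(\phi\gamma)(x+rv)-(\phi\gamma)(x)$. By Plancherel's theorem, the square of this norm is
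$$2\int|\widehat{\phi\gamma}(\xi)|^2\big(1-e^{-r^2\|\xi\|^2/2}\big)\,d\xi,$$
which increases with $r$. Thus $\mathcal Q(r)\lesssim\mathcal Q(\varepsilon)+\rho$.

Applying (18) at time $n=\lfloor t\rfloor$ now gives
$$\mathbb E(\phi(x_t)-\phi(x_n))^2\lesssim\mathbb E(\phi(x_{n+1})-\phi(x_n))^2+\sqrt\rho.$$
So $T_t\lesssim T_n+T_{n+1}+\sqrt\rho$, and $\int_1^NT_t\,dt\lesssim N\eta^2$. By (20), we can also fix integers $1\le n_1\le N/3$ and $2N/3\le n_2<N$ with $T_{n_1},T_{n_2}\lesssim\eta^2$.

**Step 5: Such observables are small.** We use a discrete version of the test-function argument from hypocoercivity [16], [17]. Let $m=\|\phi\|_*\asymp\|\phi\|_{L^2(\Pi)}$, and assume $m>0$.

For locally Lipschitz $V$, the operator $\mathcal A=\Delta-\nabla V\cdot\nabla$ on $C_c^\infty(\mathbb R^d)$ is essentially self-adjoint in $L^2(e^{-V})$ [19]. Here the kernel of its closure consists of the constants, so its range is dense among functions of mean zero. Since $\Pi_\ell(\phi)=0$, we may choose $u\in C_c^\infty$ with $\|\mathcal Au-\phi\|_*\le m/2$. Bochner's identity and strong convexity give
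$$E_\ell\Big[\|\nabla^2u\|_{\rm F}^2+\|\nabla u\|^2+\ell^{-2}\sum_{i:\,x_i<0}(\partial_iu)^2\Big]\le\|\mathcal Au\|_*^2\lesssim m^2.\tag{21}$$
Define
$$\psi(x,v)=v\cdot\nabla u(x),\qquad\Gamma(x,v)=v^{\mathsf T}\nabla^2u(x)v-\nabla V(x)\cdot\nabla u(x).$$
Under $\bar\omega$ and given $x$, their means are $0$ and $\mathcal Au$, and their variances are $\|\nabla u\|^2$ and $2\|\nabla^2u\|_{\rm F}^2$. Hence
$$\|\psi\|_*+\|\Gamma\|_*\lesssim m,\qquad\bar\omega(\phi\psi)=0,\qquad\bar\omega(\phi\Gamma)\ge m^2/2.$$

Since $v_{n+1}=v_n-\varepsilon\nabla W(x_{n+1})$, telescoping gives
$$\psi(\zeta_{n_2})-\psi(\zeta_{n_1})=\varepsilon\int_{n_1}^{n_2}\big(\Gamma(\zeta_t)+R_t\big)\,dt,\tag{22}$$
where $R_t=(\nabla V\cdot\nabla u)(x_t)-(\nabla W\cdot\nabla u)(x_{\lfloor t\rfloor+1})$.

We claim that $\mathbb E|R_t|\lesssim m\sqrt\rho$. Each of the two penalty terms in $R_t$ is at most a constant times
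$$\sqrt B\,\Big(\ell^{-2}\sum_{i:\,x_i<0}(\partial_iu)^2\Big)^{1/2},$$
evaluated at the relevant position. By (17) and (21), these terms contribute $O(m\sqrt\rho)$. The rest of $R_t$ is the change of $\nabla f\cdot\nabla u$ along part of one step. By (15), it is at most $C\varepsilon d/\sqrt\rho=C\sqrt\rho$ times the average of $\|\nabla u\|+\|\nabla^2u\|_{\rm F}$ over that step. Using (17) with $X=1$ proves the claim.

For $G\in\{\psi,\Gamma\}$, (17) and (19) give
$$\mathbb E[P\phi(x_0)G(\zeta_t)]=\bar\omega(\phi G)+O\big(m(\sqrt{T_t}+\rho^{1/4})\big).$$
Multiply (22) by $P\phi(x_0)$ and integrate against $\nu$. By Step 4, the left side is $O(m\eta)$. Since $\varepsilon(n_2-n_1)\ge1/3$, the right side is at least $m^2/6-O(m\eta)$. Thus $m\lesssim\eta$, that is,
$$\|P\phi\|_{L^2(\Pi)}^2\le(1-1/C)\|\phi\|_{L^2(\Pi)}^2+\sqrt\rho.$$

This is a weak Poincaré inequality of the kind used in [18]. It can be iterated, because $P$ preserves the conditions on $\phi$. We obtain $\|P^n\phi\|_{L^2(\Pi)}^2\le e^{-n/C}+C\sqrt\rho$. Taking $\phi=(d\mu/d\Pi-1)/\beta$ and using reversibility completes the proof. ∎

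### C. Proof of Theorem 3

Since $\mathcal C\ge1$, we may assume that $d$ is large.

**Case 1: $\varepsilon\ge d^{-1/4}$.** Take $i$ in block I. By (3), it suffices to show $\mathcal E_L(\phi_i)\lesssim Ld^{-5/4}$ for all $L$. Lemma 2(i) and (4) give
$$\mathcal E_L(\phi_i)\lesssim d^{-1}+e^{-cd^{3/4}},$$
which settles $L\ge d^{1/4}$. For $L<d^{1/4}$ we show that $\sum_jq_j\gtrsim\sqrt d$. This suffices by (4), since $J_i\lesssim1$.

If $\varepsilon\le3$, consider a coordinate of block III. Let $p_*=\min\{1,1/(L\varepsilon)\}$. For $0<p_0<p_*$, the starting positions that first leave $[0,1]$ at step $L$ form an interval of length $\varepsilon p_0$. Since $2q$ is at least the probability of an infeasible endpoint, $q\gtrsim\varepsilon p_*^2\gtrsim d^{-1/2}$.

If $\varepsilon>3$, consider a coordinate of block I with $z_0\in[1,2]\times[-1,0]$. Then $|x_1|\ge\frac72x_0$, and (5) gives $|x_{n+1}|\ge7|x_n|-|x_{n-1}|$. So $|x_L|\ge7/2$ and $w(z_L)\le e^{-3}w(z_0)$. Hence $q\gtrsim1$.

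**Case 2: $\varepsilon<d^{-1/4}$.** Put $t=1+d\delta$ and $a=d\varepsilon\le t$. The proof of Theorem 1(b), applied to block I, gives
$$\mathcal C\gtrsim\varepsilon^{-1}\min\{d,e^{ct}\}.$$
This proves the theorem if $e^{ct}\ge d$ or $\varepsilon\le d^{-5/4}$. In the remaining case $t\lesssim\log d$, $\lambda<1$, $a>d^{-1/4}$ and
$$\mathcal C\gtrsim de^{ct}/a.\tag{23}$$

*Comparison with hard walls.* The envelope of $x_-^2/(2\mu_i)$ is $x_-^2/(2(\lambda+\mu_i))$. Coordinate $i$ of block II therefore follows the dynamics of Lemma 2 with parameter $\lambda+\mu_i$. Let $q_i,J_i,\tau_i$ now denote the quantities of that lemma for this parameter.

The true phase-space density $w_i$ satisfies $w_i\le w$ on $\{x\ge0\}$ and $\|\sqrt{w_i}-\sqrt w\|_2^2\lesssim1/d$. By the triangle inequality, its true value of $q$ is at least $q_i/2-C/d$.

Consider the part of $\mathcal E_L(\phi_i)$ on which this coordinate has $x_0<0$ or $x_L<0$. It is $O(1/d)$, since $w_i$ gives mass $O(1/d)$ to $\{x<0\}$. On the same event, (8) gives
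$$|x_L-x_0|\le(x_0)_-+(x_L)_-+2L\varepsilon(\|z_0\|+\|z_L\|),$$
so this part is also $O(d^{-3}+(L\varepsilon)^2)$. The smaller of the two bounds is $\lesssim d^{-3}+L\varepsilon d^{-1/2}\lesssim Ld^{-5/4}$. Treating the rest as in (4), we obtain
$$\mathcal E_L(\phi_i)\lesssim J_i\exp\Big(-\tfrac12\sum_{j\in\mathrm{II}}q_j\Big)+Ld^{-5/4}.\tag{24}$$

*Many walls are detuned.* Let $b=1+d^2\lambda\le t^2$, $\bar\kappa=a/\sqrt b$ and $s=\bar\kappa/b$. The effective ratios are
$$\kappa_i=\frac{\varepsilon}{\sqrt{\lambda+\mu_i}}=\frac a{\sqrt{b+i/d}}.$$
They lie in a subinterval of $[\bar\kappa/\sqrt2,\bar\kappa]$ of length $O(s)$, with consecutive gaps $\asymp s/d$. The elements of $\mathcal R$ above $\bar\kappa/2$ are separated by gaps $\gtrsim\bar\kappa^2$.

Put $h_0=c_0\min\{\bar\kappa^2,s,1\}$, with $c_0$ a small absolute constant. The number of indices with $h(\kappa_i)<h_0$ is
$$\lesssim\Big(1+\frac s{\bar\kappa^2}\Big)\Big(1+\frac{dh_0}s\Big)\le1+\frac1{\bar\kappa}+2c_0d.$$
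Since $1/\bar\kappa\le td^{1/4}=o(d)$, there is a set $\mathcal I$ of at least $d/6$ indices with $h(\kappa_i)\ge h_0$. This set does not depend on $L$. Moreover,
$$h_0\gtrsim\min\{a^2/t^2,\ a/t^3,\ 1\}\ge a^2/t^4.$$

*Combining the bounds.* For $i\in\mathcal I$, Lemma 2(ii) gives $J_i\lesssim L\varepsilon q_i/h_0^2$. Averaging (24) over $\mathcal I$ and applying (3),
$$\mathcal C\gtrsim\min\{d^{5/4},\ dh_0^2/\varepsilon\}\gtrsim\min\{d^{5/4},\ d^2a^3/t^8\}.$$
If the second term is the smaller, combine it with (23):
$$\mathcal C\gtrsim\Big(\frac{d^2a^3}{t^8}\Big)^{1/4}\Big(\frac{de^{ct}}a\Big)^{3/4}=d^{5/4}\,\frac{e^{3ct/4}}{t^2}\gtrsim d^{5/4}.\qquad∎$$

## References

[1] A. Shukla, D. Vats, and E. C. Chi, "Proximal Hamiltonian Monte Carlo," arXiv:2510.22252, 2025.

[2] R. M. Neal, "MCMC using Hamiltonian dynamics," in *Handbook of Markov Chain Monte Carlo*, CRC Press, 2011.

[3] A. Beskos, N. Pillai, G. Roberts, J.-M. Sanz-Serna, and A. Stuart, "Optimal tuning of the hybrid Monte Carlo algorithm," *Bernoulli*, vol. 19, 2013.

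[4] M. Pereyra, "Proximal Markov chain Monte Carlo algorithms," *Statistics and Computing*, vol. 26, 2016.

[5] L. Chaari, J.-Y. Tourneret, C. Chaux, and H. Batatia, "A Hamiltonian Monte Carlo method for non-smooth energy sampling," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] A. Durmus, É. Moulines, and M. Pereyra, "Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau," *SIAM J. Imaging Sci.*, vol. 11, 2018.

[7] F. R. Crucinio, A. Durmus, P. Jiménez, and G. O. Roberts, "Optimal scaling results for Moreau-Yosida Metropolis-adjusted Langevin algorithms," arXiv:2301.02446.

[8] V. C. Dinh, L. S. T. Ho, and C. V. Nguyen, "Hamiltonian Monte Carlo on ReLU neural networks is inefficient," *NeurIPS*, 2024.

[9] P. Neal, G. Roberts, and W. K. Yuen, "Optimal scaling of random walk Metropolis algorithms with discontinuous target densities," *Ann. Appl. Probab.*, vol. 22, 2012.

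[10] Y. T. Lee, R. Shen, and K. Tian, "Lower bounds on Metropolized sampling methods for well-conditioned distributions," arXiv:2106.05480, 2021.

[11] N. Bou-Rabee, "Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo," arXiv:2611.32322, 2026.

[12] A. Pakman and L. Paninski, "Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians," *J. Comput. Graph. Statist.*, vol. 23, 2014.

[13] L. Liu and S. Chewi, "A proximal gradient algorithm for composite log-concave sampling," arXiv:2605.12461, 2026.

[14] A. F. Beardon, S. R. Bullett, and P. J. Rippon, "Periodic orbits of difference equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 125, 1995.

[15] J. C. Lagarias and E. Rains, "Dynamics of a family of piecewise-linear area-preserving plane maps I. Rational rotation numbers," arXiv:math/0301294.

[16] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

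[17] Y. Cao, J. Lu, and L. Wang, "On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics," *Arch. Ration. Mech. Anal.*, vol. 247, 2023.

[18] C. Andrieu, A. Lee, S. Power, and A. Q. Wang, "Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC," *Ann. Statist.*, vol. 50, 2022.

[19] N. Wielens, "The essential self-adjointness of generalized Schrödinger operators," *J. Funct. Anal.*, vol. 61, 1985.
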